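# A short proof that even linear simple matrix languages are efficiently learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernau proved that deterministic even linear simple matrix grammars generate all even linear simple matrix languages, and that they can be learned in polynomial time from membership and equivalence queries. We give a short self-contained proof of both facts. The control sets and shift transductions of the original argument are replaced by one observation: deleting the outer layer of letters from the words of a sufficiently long sentential form amounts to deleting fixed letters of the form itself. We also obtain a time bound that is uniform in the degree of the grammar.

## 1 Introduction

Angluin [2] showed that deterministic finite automata (DFA) can be learned in polynomial time from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Takada carried this result over to the even linear languages of Amar and Putzolu [1] and to even equal matrix languages [14, 15]. Sempere and García [13] gave another reduction for even linear languages. Fernau [6] then treated even linear simple matrix grammars of every degree $n$, called ESL($n$) grammars. Fernau and Sempere [8] studied the underlying idea of permuting the input further.

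Fernau's learnability theorem [6, Theorem 5.1] applies to all ESL($n$) languages because they all have deterministic grammars in a normal form. Most of the work goes into this normal form. A grammar is translated into a regular control set, and its long matrices are split by a morphism. Two families of rational transductions are iterated to shift letters to the right and back to the left. A second morphism shortens the terminal matrices. Finally, the control set is determinized and translated back [6, Lemmas 3.1–3.3, Theorems 3.5, 3.7 and 4.1]. Our comparisons refer to the report [6]; we have not consulted the texts of its journal version [7] or of [8].

In this paper, we prove the theorem in two steps, neither of which uses an outside result:

- Every ESL($n$) language has finitely many residuals with respect to the removal of outer layers of letters. We show this on the given grammar, without transforming it, by one count of positions. This is where the simplification lies.
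- Every language with finitely many such residuals is learned by Angluin's algorithm, with counterexamples treated as by Rivest and Schapire [12]. This argument is theirs, and we include it for completeness.

Several other ideas are borrowed. The decomposition of words into layers is that of [6, Proposition 3.6]. Our residuals correspond to the classes of the Nerode-like equivalence in [6, Section 4.2], which extends that of [13]; see Nagy [11] for a recent relative. The finiteness of its index is stated without proof in [6, Theorem 4.2], after the normal form has been established. We prove it first and get the normal form as a corollary. Writing all residuals as unions of finitely many pieces is the method of Brzozowski [4] and Antimirov [3], which has a two-sided version in [5]. Absorbing a bounded shift in a bounded buffer is familiar from the resynchronization of rational relations [9].

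Section 2 fixes the notation. Section 3 proves the finiteness result and the normal form. Section 4 contains the learning algorithm, and Section 5 concludes.

## 2 Definitions and examples

Let $n\ge1$, let $\Sigma$ be a finite nonempty alphabet, and let $\lambda$ be the empty word.

### 2.1 Grammars

An *ESL($n$) grammar* $G=(V_1,\dots,V_n,\Sigma,M,S)$ has pairwise disjoint alphabets $V_1,\dots,V_n,\Sigma,\{S\}$ and a finite set $M$ of matrices of three kinds. Here $A_i,B_i\in V_i$ and $x_i,y_i\in\Sigma^*$.

1. *Initial matrices* $(S\to A_1\dots A_n)$.
2. *Terminal matrices* $(A_1\to x_1,\dots,A_n\to x_n)$, with no condition on the lengths.
3. *Nonterminal matrices* $(A_1\to x_1B_1y_1,\dots,A_n\to x_nB_ny_n)$, in which all $2n$ words $x_i,y_i$ have the same length, possibly zero.

A derivation step applies all rules of one matrix simultaneously. The words over $\Sigma$ derivable from $S$ form the *ESL($n$) language* $L(G)$.

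The grammar is in *normal form* if the $x_i,y_i$ of each nonterminal matrix are single letters, and each terminal matrix has $x_1=\dots=x_{n-1}=\lambda$ and $|x_n|<2n$. It is *deterministic* if, moreover, each nonterminal matrix is determined by its left-hand sides and its terminal letters, and there is only one initial matrix.

The last condition is not spelled out in [6]. It does not narrow our result, since Theorem 4.1 admits every ESL($n$) language as a target and gives a bound in the size measure of [6].

### 2.2 Layers and residuals

Let $|w|=2nk+r$ with $0\le r<2n$. The *blocks* of $w$ are the factors in
$$w=w_1\dots w_n,\qquad |w_1|=\dots=|w_{n-1}|=2k,\quad |w_n|=2k+r .$$
A *layer* is a tuple $\alpha=(a_1,b_1,\dots,a_n,b_n)$ of letters, and a *core* is a word of length less than $2n$. Let $\Gamma$ be the set of layers and $X$ the set of cores. Put
$$\alpha\circ w=a_1w_1b_1\,\dots\,a_nw_nb_n .$$
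The blocks of this word are the words $a_iw_ib_i$. Hence $(\alpha,w)\mapsto\alpha\circ w$ is a bijection from $\Gamma\times\Sigma^*$ onto $\Sigma^*\setminus X$. Its inverse, called *stripping*, takes the first and the last letter off each block.

For $\pi=\alpha_1\dots\alpha_k\in\Gamma^*$, let $\pi\circ w=\alpha_1\circ(\cdots(\alpha_k\circ w)\cdots)$. Repeated stripping shows that
$$\text{every word equals }\pi\circ x\text{ for exactly one pair }(\pi,x)\in\Gamma^*\times X. \tag{1}$$

The *residuals* of $L\subseteq\Sigma^*$ are the sets
$$\pi^{-1}L=\{w\in\Sigma^*\mid \pi\circ w\in L\},\qquad \pi\in\Gamma^*,$$
and their number is the *index* of $L$. Taking residuals commutes with unions, and $(\pi\alpha)^{-1}L=\alpha^{-1}(\pi^{-1}L)$.

**Example 2.1** Let $n=2$. The matrices $(S\to AB)$, $(A\to aAb,\ B\to cBd)$ and $(A\to e,\ B\to\lambda)$ generate $\{a^peb^pc^pd^p\mid p\ge0\}$. The word $aaebbccdd$ has the blocks $aaeb$ and $bccdd$, so it equals $(a,b,b,d)\circ aeccd$. However, $A$ and $B$ yield $aaebb$ and $ccdd$. This mismatch between blocks and yields is the difficulty that Section 3 has to overcome.

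### 2.3 Grammars in normal form

In normal form there is no mismatch. Write $\mathbf A$ for $A_1\dots A_n$, write $\mathbf A\xrightarrow{\alpha}\mathbf B$ for a nonterminal matrix whose letters form the layer $\alpha$, and write $\mathbf A\to x$ for a terminal matrix producing the core $x$.

**Lemma 2.2** *In a grammar in normal form, the word $\alpha_1\dots\alpha_k\circ x$, where $x\in X$, is derivable from $\mathbf A$ if and only if there is a path of matrices*
$$\mathbf A\xrightarrow{\alpha_1}\cdots\xrightarrow{\alpha_k}\mathbf B\to x .$$

**Proof:** Along such a path, $A_i$ yields the $i$th block of $\alpha_1\dots\alpha_k\circ x$. This holds for $k=0$ because the blocks of $x$ are $\lambda,\dots,\lambda,x$, and the induction step is the definition of $\circ$. Conversely, each terminating derivation follows some path, and by (1) the derived word determines its labels. □

Let $Q$ be a finite set, with an element $q_0$, a map $\delta:Q\times\Gamma\to Q$ and sets $F_q\subseteq X$ for $q\in Q$. Take $V_i=Q\times\{i\}$ and identify $q$ with $(q,1)\dots(q,n)$. The matrices $S\to q_0$, $q\xrightarrow{\alpha}\delta(q,\alpha)$ and $q\to x$ for $x\in F_q$ form a deterministic grammar $H=H(Q,q_0,\delta,F)$. Extend $\delta$ to $\Gamma^*$ as usual. For all $\pi\in\Gamma^*$ and $x\in X$, Lemma 2.2 gives
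$$\pi\circ x\in L(H)\iff x\in F_{\delta(q_0,\pi)} . \tag{2}$$

**Remark 2.3** The index $N$ of $L$ is bounded by either natural measure of the size of $L$.

- If a deterministic grammar with $g$ matrices generates $L$, then $N\le g+1$. Indeed, by Lemma 2.2, a nonempty residual $\pi^{-1}L$ consists of the words derivable from the unique $\mathbf B$ reached along $\pi$. This $\mathbf B$ is the sequence of nonterminals produced by some matrix.
- The measure in [6] is the number of states of a DFA for the control set. Up to renaming and a start marker, this set consists of the strings $\pi x\in\Gamma^*X$ with $\pi\circ x\in L$. The state reached after $\pi$ determines $\pi^{-1}L$, so such a DFA has at least $N$ states.

## 3 Residuals and normal forms

Fix an arbitrary ESL($n$) grammar $G$, and let $K$ bound the total number of terminal letters in each of its matrices. A *form of depth $h$* is a string
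$$\sigma=u_1A_1v_1\,\dots\,u_nA_nv_n,\qquad A_i\in V_i,\quad u_i,v_i\in\Sigma^h .$$
Equivalently, $\sigma$ has $h$ letters at either end and $2h$ letters between neighbouring nonterminals. It need not be derivable from $S$. For a terminal matrix $\tau$, let $L(\sigma,\tau)$ be the set of words derivable from $\sigma$ with $\tau$ as the last step.

### 3.1 Stripping a form

**Lemma 3.1** *Let $\sigma$ have depth $h>K$, and let $\alpha$ be a layer. Then $\alpha^{-1}L(\sigma,\tau)$ is empty or equals $L(\sigma',\tau)$ for a form $\sigma'$ of depth $h-1$.*

**Proof:** Let $x_1,\dots,x_n$ be the right-hand sides of $\tau$, and put
$$t_i=|x_1\dots x_i|,\qquad s=\lfloor t_n/(2n)\rfloor,\qquad \Delta_i=2si-t_i .$$
Both $2si$ and $t_i$ lie between $0$ and $K$, so $|\Delta_i|<h$.

Consider $w=u_1z_1v_1\dots u_nz_nv_n\in L(\sigma,\tau)$, where $z_i$ is the yield of $A_i$. By the length condition on nonterminal matrices, there is a $p$ with $|z_i|=2p+|x_i|$ for all $i$. So $v_i$ ends at position $2(h+p)i+t_i$ of $w$. In particular, $|w|=2n(h+p)+t_n$. For $i<n$, the $i$th block therefore ends at position $2(h+p+s)i$. The second position minus the first is $\Delta_i$, which does not depend on $w$.

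As $1\le h+\Delta_i<2h$, stripping $w$ removes exactly the following letters:

- the first letter of $u_1$ and the last letter of $v_n$;
- for each $i<n$, the letters at positions $h+\Delta_i$ and $h+\Delta_i+1$ of $v_iu_{i+1}$.

These are the same $2n$ positions of $\sigma$ for every $w$. If their letters do not spell $\alpha$, the residual is empty. Otherwise, delete them from $\sigma$. The result $\sigma'$ has $h-1$ letters at either end and $2h-2$ between neighbouring nonterminals, so it is a form of depth $h-1$. Its nonterminals, and hence the possible tuples $(z_1,\dots,z_n)$, are those of $\sigma$. Thus the stripped words make up $L(\sigma',\tau)$. □

In Example 2.1 we have $\Delta_1=-1$, so the argument already works at depth 2. It turns $aaAbbccBdd$ into $aAccBd$, a form that is not derivable from $S$.

### 3.2 Finiteness of the index

**Theorem 3.2** *Every ESL($n$) language has finite index.*

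**Proof:** Call the following finitely many sets *atoms*:

- the sets $L(\sigma,\tau)$, where the depth $h$ of $\sigma$ satisfies $K<h\le2K$;
- the singletons $\{w\}$ with $|w|\le(2n+1)K$.

Let $\mathcal U$ be the finite family of all unions of atoms, including $\emptyset$.

We claim that $L(\sigma,\tau)\in\mathcal U$ whenever $\sigma$ has depth at most $2K$. Above depth $K$ this set is an atom, so let $\sigma$ have depth at most $K$. Consider a derivation of $w$ from $\sigma$ that ends with $\tau$. If its forms all have depth at most $K$, then $|w|\le 2nK+K$, and $\{w\}$ is an atom. Otherwise, let $\rho$ be its first form of depth greater than $K$. One step raises the depth by at most $K$, so $L(\rho,\tau)$ is an atom. In both cases $w$ lies in an atom contained in $L(\sigma,\tau)$, which proves the claim.

Now $L(G)$ is a union of sets $L(\sigma,\tau)$ with $\sigma$ of depth $0$, so $L(G)\in\mathcal U$. Moreover, $\alpha^{-1}$ maps each atom into $\mathcal U$. For the first kind, this follows from Lemma 3.1 and the claim. For $\{w\}$, the residual is empty or consists of one shorter word. Hence $\mathcal U$ is closed under every $\alpha^{-1}$ and contains all residuals of $L(G)$. □

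The learner does not need the next statement, which recovers Theorem 3.5 and the ESL case of Theorem 4.1 in [6].

**Corollary 3.3** *From any ESL($n$) grammar one can compute an equivalent deterministic ESL($n$) grammar.*

**Proof:** Name each atom by its pair $(\sigma,\tau)$ or its word $w$. Let $Q$ consist of all sets of names, and let $[q]$ be the union of the atoms named in $q$. The unions in the claim are found by a search through the finitely many forms of depth at most $2K$, and Lemma 3.1 is explicit. So we can compute $q_0$ and $\delta$ with $[q_0]=L(G)$ and $[\delta(q,\alpha)]=\alpha^{-1}[q]$. We can also compute $F_q=X\cap[q]$, since atoms of the first kind contain no cores. By (1) and (2), $H(Q,q_0,\delta,F)$ generates $L(G)$. □

## 4 An application to learning theory

The learner knows $n$ and $\Sigma$ and seeks a grammar for an unknown ESL($n$) language $L$. A *membership query* asks whether a word lies in $L$. An *equivalence query* submits an ESL($n$) grammar $H$. The teacher either confirms that $L(H)=L$ or returns a *counterexample*, a word in exactly one of the two languages.

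The learner keeps finite sets $P\subseteq\Gamma^*$ and $E\subseteq\Sigma^*$, initially $P=\{\lambda\}$ and $E=\emptyset$. The *row* of $\pi\in\Gamma^*$ is the set $E\cap\pi^{-1}L$, which is found by membership queries.

1. While some $\pi\alpha$ with $\pi\in P$ and $\alpha\in\Gamma$ has a row different from those of all members of $P$, add one such $\pi\alpha$ to $P$.
2. Let $\delta(\pi,\alpha)$ be the member of $P$ with the same row as $\pi\alpha$. Find $F_\pi=X\cap\pi^{-1}L$ for $\pi\in P$ by membership queries. Submit $H=H(P,\lambda,\delta,F)$, and stop if the teacher confirms it.
3. Write the counterexample as $w=\alpha_1\dots\alpha_k\circ x$ with $x\in X$. For $0\le j\le k$, put
$$\pi_j=\delta(\lambda,\alpha_1\dots\alpha_j),\qquad w^{(j)}=\alpha_{j+1}\dots\alpha_k\circ x .$$
Find $j\ge1$ such that exactly one of $\pi_{j-1}\circ w^{(j-1)}$ and $\pi_j\circ w^{(j)}$ lies in $L$. Add $w^{(j)}$ to $E$ and return to step 1.

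Let $\gamma=|\Gamma|+|X|\le(2n+1)|\Sigma|^{2n}$, and let $\ell$ be the length of the longest counterexample received so far.

**Theorem 4.1 (Learnability)** *Let $L$ be any ESL($n$) language, and let $N$ be its index. The algorithm finds a deterministic ESL($n$) grammar for $L$ with at most $N$ equivalence queries. At every moment, the time it has used is polynomial in $N$, $\ell$, $n$ and $\gamma$.*

*In particular, for each $n\ge1$, deterministic ESL($n$) grammars are learnable in polynomial time in the MAT model. This holds whether the target is measured by its grammar or by a DFA for its control set.*

**Proof:** By Theorem 3.2, $N$ is finite. Members of $P$ always have distinct rows, because step 1 adds only new rows and enlarging $E$ keeps distinct rows distinct. They therefore have distinct residuals, and $|P|\le N$. So step 1 terminates, and $\delta$ is well defined.

In step 3, we have $\pi_0\circ w^{(0)}=w$, while (2) gives
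$$\pi_k\circ w^{(k)}\in L\iff x\in F_{\pi_k}\iff w\in L(H).$$
Since $w$ is a counterexample, the statement $\pi_j\circ w^{(j)}\in L$ has different truth values at $j=0$ and $j=k$. Thus the required $j$ exists.

Now $\pi_{j-1}\circ w^{(j-1)}=(\pi_{j-1}\alpha_j)\circ w^{(j)}$. Adding $w^{(j)}$ to $E$ therefore separates $\pi_{j-1}\alpha_j$ from $\pi_j$, the only member of $P$ that shared its row. So the next step 1 enlarges $P$. It follows that the algorithm stops after at most $N$ equivalence queries, and that $|E|<N$.

The set $P$ is closed under prefixes, so its members have fewer than $N$ layers. Each queried word thus has length at most $2nN+\ell$. If answers are stored, steps 1 and 2 need $O(\gamma N^2)$ membership queries altogether, and each execution of step 3 needs at most $\ell+1$. The remaining work consists of adding and stripping layers, comparing rows and writing grammars with at most $\gamma N+1$ matrices. This gives the time bound.

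The last assertion follows from Remark 2.3, as $\gamma$ is polynomial in $|\Sigma|$ for fixed $n$. □

As in [6], the degree enters the bound through the size of the control alphabet, here $\gamma$. Exponential dependence on $n$ is unavoidable when the target is measured by $N$. The language $\Sigma^*$ has index 1, yet every ESL($n$) grammar for it needs a separate terminal matrix for each word of length $2n-1$. When the target is measured by its grammar, we can remove $\gamma$ by letting the alphabet grow with the counterexamples. This is a familiar device in automata learning; compare [10].

**Corollary 4.2** *Deterministic ESL($n$) grammars with $g$ matrices are learnable in time polynomial in $g$, $n$ and $\ell$. If letters have unit cost, the polynomial depends neither on $n$ nor on $\Sigma$.*

**Proof:** In steps 1 and 2, replace $\Gamma$ and $X$ by subsets $\Gamma_0$ and $X_0$, initially empty. If a counterexample has layers or a core outside these sets, add them and return to step 1 instead of executing step 3.

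By Lemma 2.2, such a counterexample is not in $L(H)$. It is therefore in $L$, and by the same lemma its layers and its core label matrices of the target. Hence $|\Gamma_0|+|X_0|\le g$, and there are at most $g$ rounds of this kind. All other counterexamples satisfy (2), so the preceding proof applies to them, with $N\le g+1$ and with $g$ in place of $\gamma$. □

## 5 Conclusions and prospects

Once the terminal matrix is fixed, the block boundaries of a derived word lie at fixed distances from the boundaries between the yields of its nonterminals. A sentential form of bounded depth absorbs these distances. This gives finite index, and with it Fernau's deterministic normal form and learnability theorem.

We have not treated the hierarchy results of [6, Section 6], which the learnability theorem does not use. Several of them are also proved by shifting letters in control words, and it would be interesting to see whether residuals shorten those proofs too.
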